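# Stopping Homogeneous Self-dual Algorithms with an Optimal Basis of a Nearby Linear Program or an Approximate Farkas Certificate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a standard-form linear program with real data of polynomially bounded norm, $n$ variables, and $m$ independent equations. Todd and Ye showed that a sufficiently central homogeneous self-dual algorithm finds, in $O(\sqrt n\ln(n\rho/\epsilon))$ iterations, one of two things: $\epsilon$-feasible solutions with objective gap at most $\epsilon$, or a certificate that all feasible solutions of the primal, or of the dual, have norm at least $\rho$. We strengthen this theorem by relaxing the right-hand side and the costs, by at most $\epsilon$, before forming the embedding. No centrality assumption is then needed, and the first outcome improves to small complementarity. If the relaxation is random, the first outcome becomes an exact optimal basis of the relaxed problem, within the same bound in expectation and without pivoting. The constraint matrix is not perturbed, and no condition number enters the bound.

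We also answer the question, left open by Todd and Ye, of how long the algorithm takes to reach small complementarity or a certificate on the unrelaxed data. For the usual path-following methods we prove a bound of $\binom nm^{O(1)}\ln(\rho/\epsilon)$ iterations. We give instances on which every method that follows line segments in a fixed wide neighborhood needs $\binom nm^{\Omega(1)}/\ln n$ segments, already for $\rho=1$ and $\epsilon$ of order $n^{-2}$.

**Key words:** linear programming, Farkas lemma, homogeneous self-dual algorithms, stopping rules, optimal basis, lower bounds

## 1 Introduction

An interior-point method has to be stopped before it converges, and the user then wants to know what the last iterate proves. We study this question for linear programs with arbitrary real data, in exact arithmetic. We look for iteration bounds that involve only the dimensions, the norm of the data, and the tolerances.

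The basic result is Theorem 3.2 of Todd and Ye [16]. It concerns feasible-interior-point methods applied to the homogeneous self-dual embedding of [20], and assumes a centrality condition on the two homogenizing variables. After $O(\sqrt n)$ iterations per digit of the tolerances, such a method has either nearly feasible solutions with a small objective gap, or an approximate Farkas certificate. The certificate shows that all feasible solutions of the primal, or of the dual, are large. Results of this kind for conic and convex problems are in Nesterov, Todd, and Ye [12], Pólik and Terlaky [14], and Karimi and Tunçel [9].

The first outcome is weaker than one would like. For infeasible points, the objective gap can be small or negative while the complementarity is large, and it is small complementarity that certifies near-optimality in a nearby problem. Todd and Ye obtained it by stopping the algorithm, changing the data, and running a second algorithm. They were unable to bound the time that the original algorithm needs. Even small complementarity is less than a simplex code provides, since that returns a basis.

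A basis can be recovered from a complementary pair by Megiddo's procedure [10], which may take on the order of $n$ successive pivots. Bounds for identifying the optimal partition from the iterates depend on the smallest positive entries of optimal solutions (Ye [19]) or on a condition number of the matrix (Vavasis and Ye [18]). Spielman and Teng [15] removed such quantities by perturbing all the data, including the matrix, at random. A strongly polynomial algorithm for real data has recently been announced [13], with a refinement to $O(nm^2+m^{50})$ operations [21]. These last algorithms need no tolerances, and we do not compete with them in exactness. Our subject is what can be concluded from $O(\sqrt n)$ linear systems per digit.

Our main result, Theorem 3.1, keeps that order of complexity, drops the centrality condition, and strengthens the conclusion. We shift the primal and dual nonnegativity constraints slightly and embed the relaxed problem. Every feasible point of this embedding with small enough objective value gives either small complementarity or a certificate for the *original* data. If the shifts are random, then with high probability every such point gives either a certificate or the exact optimal basis of the relaxed problem. The basis is read off by comparing each primal variable with its dual slack. Perturbation is a classical remedy for degeneracy, and it has been used to predict active sets [5] and to assist crossover [6]. To our knowledge, an iteration bound of the present kind has not been obtained for an arbitrary unperturbed matrix.

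Section 2 defines the relaxed problems and proves two lemmas about them. Section 3 states the stopping rules and proves the main theorem. Section 4 shows that the relaxation cannot simply be omitted. On the original data, a bound of the kind sought in [16] exists, but it must be exponential in the dimension. Section 5 has concluding remarks.

## 2 Relaxed Problems and Isolation Lemmas

We work with the pair

$$
(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},
$$

where $A\in\mathbb R^{m\times n}$ has rank $m$ and $1\le m<n$. We write $e$ for the vector of ones and $e_i$ for the $i$th unit vector. The norms are those of the "standard case" of [16]. Thus $\|A\|:=\max_i\sum_j|a_{ij}|$, and we put

$$
\nu:=\max\{1,\|A\|,\|b\|_\infty,\|c\|_1\}.
$$

Fix tolerances $0<\epsilon\le1\le\rho$, and let $\sigma:=\epsilon/(4n\nu)$. For $\omega\in[0,1]^n$, define

$$
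\xi:=\sigma(e+\omega),\qquad \eta:=\sigma(2e-\omega),\qquad \tilde b:=b+A\xi,\qquad \tilde c:=c+\eta. \tag{2.1}
$$

We call $(A,\tilde b,\tilde c)$ the *relaxed data*. Up to a translation, they replace the constraints $x\ge0$ and $s\ge0$ by $x\ge-\xi$ and $s\ge-\eta$. Every entry of $\xi$ and $\eta$ lies in $[\sigma,2\sigma]$, so

$$
\|\tilde b-b\|_\infty\le\epsilon/2,\qquad \|\tilde c-c\|_1\le\epsilon/2. \tag{2.2}
$$

For $\zeta,R>0$, call $(x,s)\ge0$ a *$(\zeta,R)$-pair* if $x^Ts=0$, $e^T(x+s)\le R$, and there are vectors $p,q,y$ with

$$
A(x-p)=\tilde b,\qquad A^Ty+s-q=\tilde c,\qquad \|p\|_\infty\le\zeta,\quad \|q\|_\infty\le\zeta. \tag{2.3}
$$

The pair is *degenerate* if $x_i=s_i=0$ for some $i$.

**Lemma 2.1** *(Isolation Lemma I) Suppose $n\zeta\le R$, and let $\omega$ be uniformly distributed on $[0,1]^n$. The probability that a degenerate $(\zeta,R)$-pair exists is at most $6n\sqrt{\zeta R}/\sigma$.*

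**Proof.** Fix $i$. The set of $\omega$ admitting a $(\zeta,R)$-pair with $x_i=s_i=0$ is closed, by compactness. Take two of its points, $\omega$ and $\omega'$, that differ only in coordinate $i$. Let $(x,s,p,q)$ and $(x',s',p',q')$ be corresponding vectors, and put

$$
\Delta:=\sigma(\omega_i-\omega_i'),\quad X:=x-x',\quad S:=s-s',\quad P:=p-p',\quad Q:=q-q'.
$$

By (2.1) and (2.3), $X-P-\Delta e_i$ is in the null space of $A$, and $S-Q+\Delta e_i$ is in the range of $A^T$. These two vectors are therefore orthogonal. Since $X_i=S_i=0$, this says

$$
\Delta^2=X^TS-X^TQ-P^TS+P^TQ+\Delta(Q_i-P_i).
$$

Complementarity gives $X^TS=-x^Ts'-x'^Ts\le0$. Also $\|X\|_1+\|S\|_1\le2R$ and $\|P\|_\infty,\|Q\|_\infty\le2\zeta$. Hence

$$
\Delta^2\le4\zeta R+4n\zeta^2+4\zeta|\Delta|\le8\zeta R+4\sqrt{\zeta R}\,|\Delta|,
$$

so that $|\Delta|\le6\sqrt{\zeta R}$. Thus, whatever the other coordinates are, the bad values of $\omega_i$ lie in an interval of length $6\sqrt{\zeta R}/\sigma$. Now sum over $i$. $\square$

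**Remark.** Conditioning on all random variables but one is the device of the isolation lemma of Mulmuley, Vazirani, and Vazirani [11]. Here the primal and dual shifts move in opposite directions, which produces the term $\Delta^2$ and keeps $A$ out of the estimate. If each $\omega_i$ is instead drawn uniformly from $\{0,1/G,\dots,(G-1)/G\}$, the bound increases by at most $n/G$.

Call $B\subseteq\{1,\dots,n\}$, with complement $N$, a *strictly optimal basis* for the relaxed data if $A_B$ is square and nonsingular and

$$
A_B^{-1}\tilde b>0,\qquad \tilde c_N-A_N^TA_B^{-T}\tilde c_B>0.
$$

Its basic solutions are then the unique optimal solutions of the relaxed problems.

**Lemma 2.2** *(Isolation Lemma II) Suppose there is no degenerate $(2\zeta,2R)$-pair. If $(x,s)$ is a $(\zeta,R)$-pair, then the support $B$ of $x$ is a strictly optimal basis for the relaxed data.*

**Proof.** By hypothesis $z:=x+s>0$, so the support of $s$ is $N$. Let $p,q$ be as in (2.3), and let $\alpha\in\{0,1\}$. Suppose $d_x$ is supported in $B$, $d_s$ is supported in $N$, and

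$$
Ad_x=-\alpha Ap,\qquad d_s+\alpha q\in\operatorname{range}(A^T). \tag{2.4}
$$

Then $(x+\lambda d_x,\ s+\lambda d_s)$ is complementary for every $\lambda$. It satisfies the equations in (2.3) with $(1-\lambda\alpha)(p,q)$ in place of $(p,q)$.

If $d:=d_x+d_s\ne0$, let $\lambda^*:=\min\{z_j/|d_j|:d_j\ne0\}$. For $\lambda=\pm\lambda^*$ we have $0\le z+\lambda d\le2z$, and for one of the two signs some entry vanishes. If $\alpha\lambda^*\le1$, this gives a degenerate $(2\zeta,2R)$-pair. We conclude that $d\ne0$ implies $\alpha\lambda^*>1$.

Taking $\alpha=0$, we see that (2.4) has only the zero solution. Hence the columns of $A_B$ are independent. Moreover, $A_B^Tv=0$ implies $A^Tv=0$, and so $v=0$. Thus $A_B$ is square and nonsingular.

It follows that (2.4) has a solution for $\alpha=1$, and this solution satisfies $|d_j|<z_j$ for all $j$. So $x+d_x$ and $s+d_s$ are positive on $B$ and $N$ respectively, and they satisfy (2.3) with $p=q=0$. They are the basic solutions of $B$. $\square$

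## 3 Homogeneous Self-dual Algorithms on Relaxed Data

We apply the embedding of [20] to the relaxed data, with initial point $x=s=e$, $y=0$, $\tau=\kappa=\theta=1$. With $\bar z:=\tilde c^Te+1$, the embedding $(HLP)$ can be written as the problem of minimizing $\theta$ subject to $(x,s,\tau,\kappa)\ge0$ and

$$
\begin{aligned}
Ax&=(\tau-\theta)\tilde b+\theta Ae, &&(3.1)\\
A^Ty+s&=(\tau-\theta)\tilde c+\theta e, &&(3.2)\\
\tilde b^Ty-\tilde c^Tx&=\kappa-\bar z\theta, &&(3.3)\\
e^Tx+e^Ts+\tau+\kappa&=(n+1)(1+\theta). &&(3.4)
\end{aligned}
$$

Its optimal value is zero. By the skew-symmetry of the formulation (see [20], or Section 3 of [16]), any two feasible points satisfy

$$
x^Ts'+x'^Ts+\tau\kappa'+\tau'\kappa=(n+1)(\theta+\theta'). \tag{3.5}
$$

In particular, $x^Ts+\tau\kappa=(n+1)\theta$.

Let $M:=3n\nu$. Each of $\|\tilde b\|_\infty$, $\|\tilde b-Ae\|_\infty$, $\|\tilde c\|_1$, $\|\tilde c-e\|_1$, and $|\bar z|$ is at most $M$. Every feasible point therefore has

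$$
\|Ax\|_\infty\le M(\tau+\theta),\qquad \|A^Ty+s\|_1\le M(\tau+\theta). \tag{3.6}
$$

Here are the stopping rules. All but the second refer to the original data.

- *Stopping Rule* 1. Stop if $\tau>0$ and
$$\|Ax-\tau b\|_\infty\le\epsilon\tau,\qquad \|A^Ty+s-\tau c\|_1\le\epsilon\tau,\qquad x^Ts\le\epsilon\tau^2.$$

- *Stopping Rule* 2. Stop if $B:=\{i:x_i\ge s_i\}$ is a strictly optimal basis for the relaxed data.

- *Stopping Rule* $3_p$. Stop if $b^Ty>\rho\|A^Ty+s\|_1$.

- *Stopping Rule* $3_d$. Stop if $c^Tx<-\rho\|Ax\|_\infty$.

Rule 1 is rule $1a'$ of [16], with a common tolerance. Rule 2 can be tested with one matrix factorization. By (2.2), it yields $\epsilon$-feasible solutions of $(P)$ and $(D)$ whose complementarity is exactly zero. Rules $3_p$ and $3_d$ are rules $3a_p$ and $3a_d$ of [16], written with strict inequalities. Their meaning is given by the easy half of the approximate Farkas lemma of that paper.

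**Proposition 3.1** *If rule $3_p$ holds, every feasible solution $x'$ of $(P)$ has $\|x'\|_\infty>\rho$. If rule $3_d$ holds, every feasible solution $(y',s')$ of $(D)$ has $\|y'\|_1>\rho$.*

**Proof.** We have $b^Ty=x'^TA^Ty\le\|x'\|_\infty\|A^Ty+s\|_1$ and $c^Tx\ge y'^TAx\ge-\|y'\|_1\|Ax\|_\infty$. $\square$

The analysis in [16] gets a certificate from a large value of $\kappa$, and needs centrality to make $\kappa$ large when $\tau$ is small. With relaxed data, the normalization (3.4) serves this purpose. Let

$$
\tau_0:=\frac{n\sigma}{7\rho M}=\frac{\epsilon}{84\,n\nu^2\rho}.
$$

**Lemma 3.1** *For every $\omega\in[0,1]^n$, each feasible point of $(HLP)$ with $\tau\le\tau_0$ and $\theta\le\tau_0$ satisfies rule $3_p$ or rule $3_d$.*

**Proof.** Put $u:=A^Ty+s$. By (2.1) and (3.3),

$$
b^Ty-c^Tx=(\kappa+\xi^Ts+\eta^Tx)-\bar z\theta-\xi^Tu .
$$

By (3.4), the term in parentheses is at least $\sigma(\kappa+e^Ts+e^Tx)\ge n\sigma=7\rho M\tau_0$. By (3.6), both $\|u\|_1$ and $\|Ax\|_\infty$ are at most $2M\tau_0$. Since $\|\xi\|_\infty\le1/2$, each of $\bar z\theta$ and $\xi^Tu$ is at most $M\tau_0$. Therefore

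$$
b^Ty-c^Tx\ge5\rho M\tau_0>\rho\|u\|_1+\rho\|Ax\|_\infty ,
$$

and one of the two rules holds. $\square$

For $0<\delta\le1$, let

$$
\theta_1:=\frac{\epsilon\tau_0^2}{2n},\qquad \theta_2:=\Big(\frac{\delta\sigma\tau_0}{60n^2}\Big)^4 .
$$

Both numbers are at most $\tau_0/2$.

**Lemma 3.2** *(i) For every $\omega\in[0,1]^n$, each feasible point of $(HLP)$ with $\theta\le\theta_1$ satisfies one of rules 1, $3_p$, and $3_d$.*

*(ii) If $\omega$ is uniform on $[0,1]^n$, then with probability at least $1-\delta$, each feasible point with $\theta\le\theta_2$ satisfies one of rules 2, $3_p$, and $3_d$.*

**Proof.** By Lemma 3.1, we need only consider points with $\tau>\tau_0$.

For (i), equations (3.1) and (3.2) give

$$
Ax-\tau b=\tau A\xi-\theta(\tilde b-Ae),\qquad A^Ty+s-\tau c=\tau\eta-\theta(\tilde c-e).
$$

Both residuals thus have norm at most $\epsilon\tau/2+M\theta$. Since $3\nu\tau_0\le1$, we have $M\theta\le\epsilon\tau_0/2$, so the norms are at most $\epsilon\tau$. Finally, $x^Ts\le2n\theta\le\epsilon\tau^2$.

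For (ii), let $\zeta:=2\sqrt{2n\theta_2}/\tau_0$ and $R:=8n/\tau_0$, so that $n\zeta\le R$. By Lemma 2.1, a degenerate $(2\zeta,2R)$-pair exists with probability at most

$$
\frac{12n\sqrt{\zeta R}}{\sigma}=\frac{48\cdot2^{1/4}n^{7/4}\theta_2^{1/4}}{\sigma\tau_0}\le\delta .
$$

Suppose there is none. Take a feasible point with $\theta\le\theta_2$ and $\tau>\tau_0$. Let $B$ be as in rule 2, with complement $N$, and put $\hat\tau:=\tau-\theta\ge\tau_0/2$. Let $\bar x$ agree with $x/\hat\tau$ on $B$ and vanish on $N$. Let $\bar s$ agree with $s/\hat\tau$ on $N$ and vanish on $B$. Set

$$
p:=\bar x-(x-\theta e)/\hat\tau,\qquad q:=\bar s-(s-\theta e)/\hat\tau .
$$

By (3.1) and (3.2), $A(\bar x-p)=\tilde b$ and $A^T(y/\hat\tau)+\bar s-q=\tilde c$.

The entries we discarded are the numbers $\min\{x_i,s_i\}$. These are at most $\sqrt{x^Ts}\le\sqrt{2n\theta}$, and $\theta$ obeys the same bound. Hence $\|p\|_\infty,\|q\|_\infty\le\zeta$. By (3.4), $e^T(\bar x+\bar s)\le R$. So $(\bar x,\bar s)$ is a $(\zeta,R)$-pair. It is not degenerate, so the support of $\bar x$ is $B$. Lemma 2.2 now shows that rule 2 holds. $\square$

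Consider any algorithm for $(HLP)$ that generates feasible points and attains $\theta\le t$ within $O(\sqrt n\ln(1/t))$ iterations for every $t\le1/2$, with a constant independent of the data. The predictor-corrector method of [20] is an example. We impose no centrality condition.

**Theorem 3.1** *Let such an algorithm be applied to the embedding of the relaxed data (2.1).*

*(i) For every $\omega\in[0,1]^n$, one of rules 1, $3_p$, and $3_d$ holds within $O(\sqrt n\ln(n\nu\rho/\epsilon))$ iterations.*

*(ii) If $\omega$ is uniform on $[0,1]^n$, then for each $0<\delta\le1$, with probability at least $1-\delta$, one of rules 2, $3_p$, and $3_d$ holds within $O(\sqrt n\ln(n\nu\rho/(\epsilon\delta)))$ iterations. The expected number of iterations until one of these rules holds is $O(\sqrt n\ln(n\nu\rho/\epsilon))$.*

**Proof.** Apply Lemma 3.2, noting that $1/\theta_1$ and $1/\theta_2$ are polynomially bounded in $n\nu\rho/(\epsilon\delta)$. For the expectation, sum the tail bounds for $\delta=2^{-j}$, $j\ge1$. $\square$

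Randomness affects only the running time, since every rule is verified before stopping. The bound has the order of Theorem 3.2 of [16], except that $\|A\|$ appears inside the logarithm where that result has $\|Ae\|_\infty$. Part (i) reaches the conclusion of the two-phase method of [16] in one run and without centrality. Part (ii) gives a stronger conclusion than either result.

Suppose in particular that $(P)$ and $(D)$ have feasible solutions with $\|x\|_\infty\le\rho$ and $\|y\|_1\le\rho$. Then rules $3_p$ and $3_d$ never hold, by Proposition 3.1. The algorithm therefore solves the relaxed problems exactly within the stated expected bound, however ill-conditioned $A$ may be.

## 4 Algorithms on the Original Data

In this section $(HLP)$ is formed with $\tilde b=b$ and $\tilde c=c$, as in [16]. Relations (3.1)–(3.6) and the bounds by $M$ remain valid. We ask how long it takes until one of rules 1, $3_p$, and $3_d$ holds. This is the question raised after Theorem 3.2 of [16].

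All three rules can fail when $\tau$ is comparable to $\sqrt\theta$. Both of our bounds come from the fact that an affine function cannot stay comparable to a square root for long.

**Lemma 4.1** *Let $0<\underline a\le\bar a$ and $\Gamma:=(2\bar a/\underline a)^2$. Suppose an affine function $g$ satisfies $\underline a\sqrt t\le g(t)\le\bar a\sqrt t$ at three points $0<t_1<t_2<t_3$. Then $\min\{t_2/t_1,\ t_3/t_2\}\le\Gamma$.*

**Proof.** Write $t_2=(1-\lambda)t_1+\lambda t_3$, so that $\lambda\le t_2/t_3$. Then

$$
\underline a\sqrt{t_2}\le g(t_1)+\frac{t_2}{t_3}\,g(t_3)\le\bar a\sqrt{t_2}\,\Big(\sqrt{t_1/t_2}+\sqrt{t_2/t_3}\Big).
$$

One of the last two square roots is therefore at least $\underline a/(2\bar a)$. $\square$

For $0\le t\le1$, let $T(t)$ be the largest value of $\tau$ over feasible points with $\theta=t$. This function is concave and piecewise linear. Let $K$ be its number of pieces. Comparing an iterate with such coordinatewise maxima is an idea of Güler and Ye [7] and of Allamigeon et al. [2].

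**Theorem 4.1** *Suppose the iterates are feasible, with $\theta>0$ and $\tau\kappa\ge\gamma\theta$ for some $0<\gamma\le1$. Suppose also that each iteration multiplies $\theta$ by at most $1-\chi/\sqrt n$, for a constant $\chi>0$. Then one of rules 1, $3_p$, and $3_d$ holds within*

$$
O\Big(K\sqrt n\,\ln\frac{n\nu\rho}{\gamma\epsilon}\Big)
$$

*iterations. Moreover, $K=O\big(n^6\binom nm^2\big)$.*

**Proof.** Let $\theta_3:=\gamma\epsilon^2/(7\rho M^3)$. Only $O(\sqrt n\ln(1/\theta_3))$ iterates have $\theta>\theta_3$. Consider an iterate with $\theta\le\theta_3$ at which all three rules fail.

By (3.3), (3.6), and the failure of rules $3_p$ and $3_d$, we have $\kappa\le3\rho M(\tau+\theta)$. Hence

$$
\gamma\theta\le3\rho M\tau(\tau+\theta).
$$

If $\tau\le\theta$, this gives $\theta\ge\gamma/(6\rho M)$, which is false. So $\tau>\theta$, and then $\tau\ge\underline a\sqrt\theta$ with $\underline a:=\sqrt{\gamma/(6\rho M)}$.

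The two residuals in rule 1 have norm at most $M\theta\le M\tau\sqrt\theta/\underline a\le\epsilon\tau$. That rule must therefore fail because $x^Ts>\epsilon\tau^2$, which gives $\tau^2<(n+1)\theta/\epsilon$. Apply (3.5) to the iterate and to a point attaining $T(\theta)$. We get

$$
T(\theta)\kappa\le2(n+1)\theta\le2(n+1)\tau\kappa/\gamma .
$$

Since $\kappa>0$ and $\tau\le T(\theta)$, it follows that

$$
\underline a\sqrt\theta\le T(\theta)\le\bar a\sqrt\theta,\qquad \bar a:=\frac{2(n+1)^{3/2}}{\gamma\sqrt\epsilon}.
$$

Take any finite set of such iterates whose values of $\theta$ lie in one piece of $T$. By Lemma 4.1, each value is within a factor $\Gamma$ of the largest or of the smallest. The set thus has $O(\sqrt n\ln\Gamma)$ members, and the iteration bound follows.

It remains to bound $K$. Eliminate $s$ and $\kappa$, and regard the feasible region as a polyhedron in the $m+n+2$ variables $(y,x,\tau,\theta)$. It contains no line, so each breakpoint of $T$ is the image of a vertex. A vertex is determined by $m+n+2$ independent tight constraints. We may take these to consist of the $m$ equations (3.1), the constraints $x_i=0$ for $i$ in some set $I$, the constraints $s_j=0$ for $j$ in some set $J$, and some of the three constraints (3.4), $\tau=0$, and $\kappa=0$.

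The first two groups involve only $(x,\tau,\theta)$, so $|I|\le n+2-m$. The third involves only $(y,\tau,\theta)$, so $|J|\le m+2$. Also $|I|+|J|\ge n-1$. Hence $n-|I|$ and $|J|$ both differ from $m$ by at most 3, and each of $I$ and $J$ can be chosen in $O(n^3\binom nm)$ ways. $\square$

We now show that a power of $\binom nm$ is unavoidable. Our instances are polyhedral imitations of a standard second-order cone program with a duality gap (see [17] for the effect of such gaps on infeasible methods). To keep them small, we use the folding idea of Ben-Tal and Nemirovski [4]; see also Kaibel and Pashkovich [8] and the deformed products of Amenta and Ziegler [3].

Fix integers $k\ge1$ and $h\ge2$. The dual variables are $y=(w,u_1,v_1,\dots,u_k,v_k)$. For real $r$ and $1\le l\le k$, put

$$
f_0(r):=w,\qquad f_l(r):=u_l2^{-r}+v_l2^{r},\qquad \phi_l(r):=\operatorname{dist}(r,\,2h^{l-1}\mathbb Z).
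$$

Problem $(D)$ is to maximize $w$ subject to

$$
\begin{aligned}
2^{-r}\big(f_{l-1}(\phi_l(r))-f_l(r)\big)&\le0\qquad(1\le l\le k,\ \ r=0,\,h^{l-1},\,2h^{l-1},\dots,h^l), &&(4.1)\\
v_k&\le0, &&(4.2)\\
w&\le1. &&(4.3)
\end{aligned}
$$

Thus $m=2k+1$, $n=k(h+1)+2$, $b^Ty=w$, $c=e_n$, and $\bar z=2$. Since $0\le\phi_l(r)\le r$ for $r\ge0$, all entries of the data lie in $[-1,1]$, and so $\nu\le n$. The matrix has rank $m$, because $A^Ty=0$ forces in turn $w=0$, $f_1\equiv0,\dots,f_k\equiv0$.

**Lemma 4.2** *Let $r$ be an integer with $0\le r\le h^k$.*

*(i) If every left-hand side in (4.1) is at most $t$, where $t\ge0$, then $w\le f_k(r)+kt2^r$.*

*(ii) There is a vector $y^r$ with $b^Ty^r=1$ and $-2^re\le A^Ty^r\le c+2^{-r}e$.*

**Proof.** Let $r_k:=r$ and $r_{l-1}:=\phi_l(r_l)$. Each $r_l$ is an integer in $[0,h^l]$, and $r_l\le r$.

For (i), let $g_l(r'):=f_{l-1}(\phi_l(r'))-f_l(r')-t2^{r'}$. This is nonpositive at the multiples of $h^{l-1}$ in $[0,h^l]$. For $l=1$, these multiples include $r_1$. For $l\ge2$, the function $\phi_l$ is affine with slope $\pm1$ between consecutive multiples. On such an interval $2^{r'}g_l(r')$ has the form $U+V4^{r'}$, so it is monotone. In both cases $g_l(r_l)\le0$, and hence

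$$
f_{l-1}(r_{l-1})\le f_l(r_l)+t2^{r}.
$$

Now sum over $l$.

For (ii), take $w=1$, $u_l=2^{r_l-1}$, and $v_l=2^{-r_l-1}$. Then $f_l(r')=\cosh((r'-r_l)\ln2)$ for $l\ge1$. Constraints (4.1) hold for $l=1$ because $\cosh\ge1$. They hold for $l\ge2$ because $|\phi_l(r')-\phi_l(r_l)|\le|r'-r_l|$. Their left-hand sides are at least $-(u_l+v_l)\ge-2^r$. The left-hand sides of (4.2) and (4.3) are $2^{-r-1}$ and $1$. $\square$

**Lemma 4.3** *For this instance, every feasible point of $(HLP)$ with $4^{-h^k}\le\theta\le1$ has $\tau\le9n\sqrt\theta$. If also $\tau\kappa\ge\gamma\theta$ with $0<\gamma\le1$, then $\tau\ge(\gamma/3)\sqrt\theta$.*

**Proof.** Choose the integer $r\in[0,h^k]$ with $2^{-r}\le\sqrt\theta<2^{1-r}$.

By (3.2), the left-hand side of any constraint $j$ in (4.1) or (4.2) equals $\theta-s_j$, and $w+s_n=\tau$. For each $l$, take the constraint in (4.1) with argument $0$, and add these up. With (3.4), this gives

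$$
f_k(0)\le w+e^Ts\le\tau+e^Ts\le2(n+1).
$$

Also $f_k(r)=2^{-r}f_k(0)+(2^r-2^{-r})v_k$ and $v_k\le\theta$. Lemma 4.2(i), with $t=\theta$, then yields

$$
w\le2(n+1)2^{-r}+(k+1)\theta2^r .
$$

Next, multiply (3.1) by $y^r$ and use Lemma 4.2(ii):

$$
c^Tx+2^{-r}e^Tx\ \ge\ x^TA^Ty^r\ \ge\ \tau-\theta-n\theta2^r .
$$

By (3.3), $c^Tx\le w+2\theta$, and by (3.4), $e^Tx\le2(n+1)$. Combining these estimates and using $n\ge3k+2$, we obtain

$$
\tau\le(n+k+4)\theta2^r+4(n+1)2^{-r}\le2n\theta2^r+5n2^{-r}\le9n\sqrt\theta .
$$

For the second claim, (3.3) gives $\kappa=w-x_n+2\theta\le\tau+2\sqrt\theta$. So $a:=\tau/\sqrt\theta$ satisfies $a(a+2)\ge\gamma$, which forces $a\ge\gamma/3$. $\square$

**Theorem 4.2** *Consider the instance (4.1)–(4.3), with $0<\gamma\le1$, $\rho\ge1$, and $\epsilon<\gamma/(81n^2)$. Suppose an algorithm starts at the initial point of $(HLP)$ and moves along line segments of feasible points. Suppose that on these segments $\theta$ does not increase and*

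$$
\tau\kappa\ge\gamma\theta,\qquad x^Ts\ge\gamma\theta .
$$

*If one of rules 1, $3_p$, and $3_d$ holds at a point of the $j$th segment, then*

$$
j\ge\frac{h^k}{2\log_2(54n/\gamma)} .
$$

**Proof.** Rule $3_d$ never holds, since $c^Tx=x_n\ge0$. Rule $3_p$ never holds, since $b^Ty=w\le w+s_n\le\|A^Ty+s\|_1$. While $\theta\ge4^{-h^k}$, Lemma 4.3 gives

$$
x^Ts\ge\gamma\theta\ge\gamma\tau^2/(81n^2)>\epsilon\tau^2,
$$

so rule 1 fails too. The algorithm must therefore reduce $\theta$ from $1$ to below $4^{-h^k}$.

Suppose one segment covers an interval $[t_1,t_3]$ of this range, with $t_1<t_3$. On it $\tau$ is an affine function of $\theta$, and both bounds of Lemma 4.3 apply. Lemma 4.1 with $t_2=\sqrt{t_1t_3}$ gives $t_3/t_1\le(54n/\gamma)^4$. Hence $(54n/\gamma)^{4j}\ge4^{h^k}$. $\square$

The two inequalities in the hypothesis hold throughout the wide neighborhood in which all complementary products are at least $\gamma\theta$. The proof uses only the complementarity test in rule 1, so the feasibility tolerances are immaterial. At interior points $x_n$ and $s_n$ are positive, so the nonstrict rules $3a_p$ and $3a_d$ of [16] fail as well.

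For $h=4$ we have $h^k=4^{(n-2)/5}\ge1.3^{\,n-2}$. For general $h$,

$$
\binom nm\le(3n/m)^m\le\big(3(h+3)/2\big)^{3k}\le h^{9k},
$$

so $h^k\ge\binom nm^{1/9}$. Along this family, the dependence on the dimensions in Theorem 4.1 is thus correct up to a constant factor in the exponent. On the same instances, Theorem 3.1 gives a bound of $O(\sqrt n\ln(n\rho/\epsilon))$ for the relaxed embedding.

Exponential lower bounds for path following were first proved by Allamigeon et al. [1], for the task of reducing the duality gap by a doubly exponential factor. In Theorem 4.2 the data are bounded and the requested accuracy is only polynomially small. The doubly exponential reduction of $\theta$ is forced by the embedding.

## 5 Concluding Remarks

Relaxing the data before embedding them has two effects. The common part of the shift makes small values of $\tau$ and $\theta$ yield a certificate for the original problem, with no need for centrality. The random part makes a nearly complementary point reveal an optimal basis. Together they strengthen the theorem of Todd and Ye at the same order of complexity. Without relaxation, path-following methods on the same embedding can need exponentially many iterations to reach even small complementarity.

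These results have limits. We have not reduced the factor $\sqrt n$, and the infeasibility certificates remain approximate. The basis is optimal for the relaxed data, and we make no claim about its basic solutions for the original $b$ and $c$. The instances of Section 4 have entries with exponentially many bits, so they are consistent with the known polynomial bounds in the bit model. Finally, we do not know a deterministic choice of shifts that achieves the bound of Theorem 3.1(ii).
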